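# NONPARAMETRIC INSTRUMENTAL VARIABLES ESTIMATION WITH TOO MANY SERIES TERMS: A CAUCHY LIMIT DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horowitz (2014) carries out nonparametric instrumental variables estimation in two stages. The first solves $J_n$ sample moment equations for $J_n$ series coefficients. The second keeps the first $J$ coefficients. Existing theory takes $J_n$ so small that sampling error in the matrix of the equations is negligible. This paper treats the opposite case, in which sampling error dominates in all but a vanishing fraction of directions. The density of the regressor and instrument is assumed to be positive and sufficiently smooth, and the errors satisfy moment, continuity, and non-degeneracy conditions. The basis may consist of cosines with $J_n=o(n^{1/5})$ or Legendre polynomials with $J_n=o(n^{1/7})$. Under these conditions the first-stage estimator diverges in norm, but any fixed set of its coefficients is consistent and asymptotically multivariate Cauchy. The scale matrix is an explicit, weighted Tikhonov inverse with parameter $J_n/n$, although the estimator contains no penalty. Under additional polynomial link and approximation conditions, the best non-random $J$ gives the usual rate of convergence with $n$ replaced by $n/J_n$. Horowitz's empirical choice of $J$ gives it with $n$ replaced by $n/(J_n^2\log n)$. Both rates are exact.

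Key words: Ill-posed inverse problem, series estimation, weak identification, random matrix, matrix scaling

JEL Classification: C13, C14, C26

## 1. INTRODUCTION

The subject of this paper is series estimation of the function $g$ that satisfies

$$Y=g(X)+U;\qquad E(U\mid W)=0. \tag{1.1}$$

The regressor $X$ may be endogenous, $W$ is an instrument, and both are continuously distributed on $[0,1]$. One observes $n$ independent copies of $(Y,X,W)$.

Series methods for (1.1) go back to Newey and Powell (2003) and Blundell, Chen, and Kristensen (2007). Hall and Horowitz (2005) and Darolles, Fan, Florens, and Renault (2011) use Tikhonov regularization. Chen and Reiss (2011) give minimax rates. Chen and Pouzo (2015) and Chen and Christensen (2018) obtain normal approximations to series estimators. Horowitz (2014) and Chen, Christensen, and Kankanala (2025) choose the length of the series from the data.

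Horowitz's (2014) estimator is unusual in having two lengths. A first stage estimates $J_n$ coefficients, and a second discards all but $J$ of them. Only $J$ is meant to act as a regularization parameter. Nonetheless, the theory restricts $J_n$ through the unknown degree of ill-posedness, and a separate procedure is supplied to enforce the restriction. What happens to the coefficients that are kept if far too many are estimated?

This paper answers that question when $J_n$ is large enough for the first-stage matrix to be mostly noise, but smaller than a basis-dependent power of $n$. The density of $(X,W)$ must be positive and smooth enough for this range of $J_n$ to be non-empty, and $U$ must vary given $(X,W)$. Under the conditions of Section 3.2, there are three findings.

First, the norm of the first-stage estimator grows like $J_n^{1/2}$, but each fixed coefficient is estimated consistently. This requires no smoothness of $g$ beyond boundedness. It holds even if the population version of the first-stage matrix is singular.

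Second, the errors in any fixed set of coefficients are asymptotically multivariate Cauchy and centered at zero. The noise in the matrix acts on their scale as a Tikhonov penalty of size $J_n/n$ would. The scale also contains two weight functions. These are found by rescaling the density of $(X,W)$ so that its marginals equal a distribution determined by the basis.

Third, the variance estimator in Horowitz's selection criterion exceeds the actual squared error by a factor of order $J_n$. Under polynomial link and approximation conditions, his adaptive estimator is therefore still consistent, and its exact rate can be found.

Section 2 defines the estimators and discusses related work. Section 3 states the results, Section 4 works out an example, and Section 5 concludes. The appendix contains the proofs.

## 2. BACKGROUND

### 2.1 The Two-Stage Estimator

Let $f_{XW}$ and $f_W$ be the densities of $(X,W)$ and $W$. Define $A$ on $L_2[0,1]$ by $(Ah)(w)=\int h(x)f_{XW}(x,w)dx$, and let $A^*$ be its adjoint. Let $\{\psi_j\}$ be an orthonormal basis, $\mathcal H_J$ the span of its first $J$ elements, and $P_J$ the projection onto $\mathcal H_J$. Non-integer subscripts are rounded down. Put $b_j=\langle g,\psi_j\rangle$, $g_J=P_Jg$, and $A_J=P_JAP_J$.

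Let $\hat A$ be the operator on $\mathcal H_{J_n}$ whose $(k,j)$ element is $n^{-1}\sum_i\psi_k(W_i)\psi_j(X_i)$. Let $\hat m\in\mathcal H_{J_n}$ have coefficients $n^{-1}\sum_iY_i\psi_k(W_i)$. The two stages are

$$\tilde g=\hat A^{-1}\hat m=\sum_{j=1}^{J_n}\tilde b_j\psi_j,\qquad \hat g_J=P_J\tilde g\quad(J\le J_n). \tag{2.1}$$

The estimators may be defined arbitrarily when $\hat A$ is singular. The integrated variance of $\hat g_J$ is estimated by

$$\hat S_n(J)=n^{-2}\sum_{i=1}^n[Y_i-\tilde g(X_i)]^2\sum_{j=1}^J\{[(\hat A^{-1})^*\psi_j](W_i)\}^2 .$$

Horowitz's adaptive estimator is $\hat g_{\hat J}$, where

$$\hat J\in\arg\min_{1\le J\le J_n}\left\{(2/3)(\log n)\hat S_n(J)-\|\hat g_J\|^2\right\}. \tag{2.2}$$

### 2.2 The Length of the First Stage

Let $\rho_J=\sup_{h\in\mathcal H_J}\|h\|/\|Ah\|$. The sampling error in $\hat A$ has norm of order $(J_n/n)^{1/2}$. Linearizing $\hat A^{-1}$ therefore calls for $\rho_{J_n}^2J_n/n\to0$, and Horowitz assumes that $\rho_{J_n}^2J_n^3/n\to0$. The normal approximations cited in Section 1 also rest on linearization. Chen and Pouzo (2012) allow long series but add an explicit penalty.

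In this paper there is no penalty, and $\rho_{J_n}^2J_n/n\to\infty$. Thus $\hat A^{-1}$ cannot be expanded around a population matrix.

### 2.3 Review of Related Econometrics and Probability Literature

The closest econometric results are those of Phillips (1989) and Choi and Phillips (1992). They find non-normal limits, including Cauchy limits, in linear models of fixed dimension whose coefficients are not all identified. Staiger and Stock (1997) treat weak identification in such models. For (1.1), Babii and Florens (2020) study regularized estimators when identification fails, and Han, Lane, and Sokullu (2026) obtain rates when the instrument weakens with $n$. Here the population is fixed and identified. Weakness is created by the choice of $J_n$.

In probability, Girko (1974, 1996) obtained Cauchy laws for solutions of linear systems with independent random coefficients. Feinberg (2002) treats rotation-invariant systems. Nguyen and Vu (2018) prove asymptotic normality of components of the null vector of a matrix with centered, identically distributed, independent entries. Dubova, Yang, Yau, and Yin (2024) obtain similar results for eigenvectors of complex matrices. These results do not apply to $\hat A$. Its entries are correlated, and in the directions of interest its mean is much larger than its noise.

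The proofs borrow several ideas. Splitting off an independent Gaussian component is familiar from Johansson (2001) and is used for eigenvectors by Dubova et al. (2024). Fyodorov (2025) uses a change of variables like the one that begins Lemma 2. The integration by parts in Lemma 3 follows Haagerup and Thorbjørnsen (2005) and leads to an equation of the type studied by Alt and Krüger (2021). Cook, Hachem, Najim, and Renfrew (2022) connect such equations with matrix scaling when the entries are independent.

## 3. MAIN RESULTS

Section 3.1 describes the limit and motivates it informally. Section 3.2 gives the assumptions and the limit theorem. Section 3.3 treats the choice of $J$.

### 3.1 Description of the Limit

Suppose that $J^{-1}\sum_{j\le J}\psi_j(x)^2dx$ converges weakly to a probability measure $\mu$. Let $p_X$ and $p_W$ be positive, continuous solutions of

$$p_W(w)=\int\frac{f_{XW}(x,w)}{p_X(x)}\mu(dx),\qquad p_X(x)=\int\frac{f_{XW}(x,w)}{p_W(w)}\mu(dw). \tag{3.1}$$

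These equations say that the measure with density $f_{XW}/(p_Xp_W)$ relative to $\mu\times\mu$ has both marginals equal to $\mu$. They are the Schrödinger, or Sinkhorn, scaling equations (Fortet 1940; Sinkhorn 1964). The solution is unique up to replacing $(p_X,p_W)$ by $(p_X/t,tp_W)$ for a constant $t>0$, which affects none of the results. Define $\alpha_n=J_n/n$,

$$\sigma^2=\int E(U^2\mid W=w)\frac{f_W(w)}{p_W(w)}\mu(dw),\qquad B_n=A^*p_W^{-1}A+\alpha_np_X, \tag{3.2}$$

where functions act as multiplication operators.

To see why these quantities arise, note that $(1,\tilde g-g_{J_n})$ is a null vector of a $J_n\times(J_n+1)$ matrix of sample moments. Normalize the null vector to have unit length, and call it $(t,h)$. If the noise in the matrix consisted of independent normal variables with variance $1/n$, then $(t,h)$ would have a density on the sphere roughly proportional to $\exp(-n\|Ah\|^2/2)$. In high dimension, confinement to the sphere acts like a quadratic penalty with multiplier $J_n$. This makes $(t,h)$ nearly normal and produces the operator $A^*A+\alpha_n$.

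The actual noise is not homogeneous, and the weights in (3.1) are the ones that balance it. Finally, $\tilde g-g_{J_n}=h/t$. All coefficients share one normal denominator, so the limit is multivariate Cauchy.

### 3.2 Formal Results

Let $\zeta_n^2=\sup_x\sum_{j\le J_n}\psi_j(x)^2$.

**Assumption 1:** $f_{XW}$ is continuous and strictly positive on $[0,1]^2$.

**Assumption 2:** (i) (1.1) holds with a bounded $g$. (ii) $Var(U\mid X,W)$ is bounded away from 0, and $E(U^4\mid X,W)$ is bounded. (iii) $E(U\mid X=x,W=w)$ and $E(U^2\mid W=w)$ are continuous.

**Assumption 3:** $Ah=0$ only if $h=0$.

**Assumption 4:** $\{\psi_j\}$ is a complete orthonormal system of bounded functions. As $J\to\infty$, (i) $\|(I-P_J)pP_{\kappa J}\|\to0$ for each continuous function $p$ and each $\kappa\in(0,1)$, and (ii) $J^{-1}\sum_{j\le J}\psi_j(x)^2dx\to\mu$ weakly.

**Assumption 5:** $J_n$ is non-random and $J_n\to\infty$. Moreover, (i) $\|A-A_{\kappa J_n}\|^2=o(J_n/n)$ for each $\kappa\in(0,1]$, and (ii) $J_n^3\zeta_n^4/n\to0$.

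Assumption 2 permits endogeneity and heteroskedasticity. Assumption 3 is the identification condition. The basis need not be related to the singular functions of $A$, and $A_{J_n}$ need not be invertible on $\mathcal H_{J_n}$.

Assumption 4 holds for cosines and for Legendre polynomials. For part (i), approximate $p$ uniformly by a cosine polynomial or an ordinary polynomial, respectively. Multiplication by one of degree $d$ maps $\mathcal H_J$ into $\mathcal H_{J+d}$. In part (ii), $\mu$ is uniform for cosines and has the density $\pi^{-1}[x(1-x)]^{-1/2}$ for Legendre polynomials (Szegő 1975).

Assumption 5(i) says that the first stage is too long. If $\|A-A_J\|=O(J^{-r})$, it holds when $J_n/n^{1/(2r+1)}\to\infty$. If $\|A-A_J\|$ decreases geometrically, it holds when $J_n/\log n\to\infty$. Assumption 5(ii) permits a normal approximation to the sample moments. It reads $J_n^5/n\to0$ for cosines and $J_n^7/n\to0$ for Legendre polynomials. The two parts are compatible if $r>2$ and $r>3$, respectively.

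Let $Z_0,Z_1,\dots$ be independent $N(0,1)$ variables. Then $(Z_1,\dots,Z_k)'/Z_0$ has the standard multivariate Cauchy distribution.

**Theorem 3.1:** Under assumptions 1-5, $\hat A$ is invertible with probability approaching 1. Fix $k$, and let $\ell_{n1},\dots,\ell_{nk}$ be non-random, linearly independent elements of $\mathcal H_{J_n/2}$. Let $e_n$ be the vector with components $\langle\ell_{nj},\tilde g-g\rangle$, and let $V_n$ be the matrix with elements $\sigma^2\alpha_n\langle\ell_{ni},B_n^{-1}\ell_{nj}\rangle$. Then

$$\left(V_n^{-1/2}e_n,\ \frac{\|\tilde g\|^2}{J_n}\right)\to^d\left(\frac{(Z_1,\dots,Z_k)'}{Z_0},\ \frac{\sigma^2\int p_X^{-1}d\mu}{Z_0^2}\right).\qquad■$$

The scale is especially simple for coefficients that are ordinarily estimable at the rate $n^{-1/2}$.

**Corollary 3.1:** Let assumptions 1-5 hold, and fix $J$. Suppose that $A^*$ is one-to-one and that $\psi_j=A^*\gamma_j$ with $\gamma_j\in L_2[0,1]$ for $j\le J$. Then

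$$(n/J_n)^{1/2}(\tilde b_j-b_j)_{j\le J}\to^d V^{1/2}(Z_1,\dots,Z_J)'/Z_0,\qquad V_{ij}=\sigma^2\int\gamma_i\gamma_jp_W\,dw.\qquad■$$

By comparison, linearization suggests the rate $n^{-1/2}$ and a normal limit with covariances $E[U^2\gamma_i(W)\gamma_j(W)]$. In Corollary 3.1, the discarded basis functions affect the rate through their number and the limit through $\mu$.

### 3.3 Consequences for the Choice of $J$

The Cauchy distribution has no mean, so accuracy is measured in probability. Write $a_n\asymp_p a_n'$ if $a_n/a_n'$ and $a_n'/a_n$ are both $O_p(1)$. Write $\asymp$ for the non-random analog. Define

$$\omega_n(J)=\alpha_n\sum_{j=1}^J\langle\psi_j,(A^*A+\alpha_n)^{-1}\psi_j\rangle .$$

**Theorem 3.2:** Let assumptions 1-5 hold. For every non-random sequence $J$ with $1\le J\le J_n$,

(i) $\|\hat g_J-g_J\|^2\asymp_p\omega_n(J)$,

(ii) $\hat S_n(J)\asymp_pJ_n\omega_n(J)$,

(iii) $\|\hat g_{\hat J}-g\|^2+(\log n)\hat S_n(\hat J)=O_p\left[\|g-g_J\|^2+J_n(\log n)\omega_n(J)\right]$. ■

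Assumption 3 implies that $\omega_n(J)\to0$ for fixed $J$. By part (i), $\hat g_J$ is consistent for $g$ if $J$ increases slowly enough. Explicit rates follow under a link condition like that of Chen and Reiss (2011).

**Corollary 3.2:** Let assumptions 1-5 hold. Suppose that for some $r,s>0$, $\|Ah\|^2\asymp\sum_jj^{-2r}\langle h,\psi_j\rangle^2$ uniformly in $h$, and $\|g-g_J\|\asymp J^{-s}$. Then the best rate of convergence in probability of $\|\hat g_J-g\|$ over non-random sequences $J$ is $(J_n/n)^{s/(2r+2s+1)}$. Moreover,

$$\|\hat g_{\hat J}-g\|\asymp_p\left(\frac{J_n^2\log n}{n}\right)^{s/(2r+2s+1)}.\qquad■$$

The usual optimal rate is $n^{-s/(2r+2s+1)}$. One factor of $J_n$ is lost because the retained coefficients are noisier. A second is lost because (2.2) overestimates their noise and keeps too few of them.

## 4. AN EXAMPLE

Design 1 of Horowitz (2014) has $f_{XW}(x,w)=1+2\sum_jc_j\cos(j\pi x)\cos(j\pi w)$. The cosine coefficients of $g$ are $j^{-4}$, and $Y$ equals $E[g(X)\mid W]$ plus independent normal noise.

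In his third experiment $c_j=0.52j^{-4}$, and the density is positive. Use the basis $\psi_1=1$, $\psi_{j+1}(x)=\sqrt2\cos(j\pi x)$. Assumptions 1-5 hold if $J_n/n^{1/9}\to\infty$ and $J_n/n^{1/5}\to0$. Both marginals and $\mu$ are uniform, so $p_X=p_W=1$ and $\sigma^2=EU^2$. For $1\le j\le J_n/2-1$, Theorem 3.1 gives

$$\sigma^{-1}(1+nc_j^2/J_n)^{1/2}(\tilde b_{j+1}-b_{j+1})\to^d Z_1/Z_0 .$$

Corollary 3.2 applies with $r=4$ and $s=7/2$, for which the usual rate is $n^{-7/32}$. If $J_n\asymp n^{1/6}$, the best non-random truncation has the rate $n^{-35/192}$. The adaptive estimator has the rate $n^{-7/48}(\log n)^{7/32}$.

In the fourth and fifth experiments, $f_{XW}$ is positive and analytic. Theorems 3.1 and 3.2 then apply to the Legendre basis that Horowitz uses, provided that $J_n/\log n\to\infty$ and $J_n^7/n\to0$. The weights must now be obtained from (3.1) with the arcsine measure.

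## 5. CONCLUSIONS

Under assumptions 1-5, estimating too many coefficients does not destroy the information in the leading ones. It changes their limit from normal to Cauchy, and their scale is given by the weighted Tikhonov operator (3.2).

The results do not cover the transition between this case and the one in which linearization is valid. Nor do they cover values of $J_n$ that violate assumption 5(ii). That restriction comes from the method of proof and is not claimed to be sharp. The accuracy of the approximations in finite samples has not been investigated.

## APPENDIX

Six lemmas precede the proofs of the theorems. Lemma 1 replaces the sample moments with a Gaussian matrix. Lemma 2 treats the null vector of a Gaussian matrix with independent entries. Lemmas 3-5 identify the scale, and Lemma 6 combines these results.

Assumptions 1-5 are maintained. Write $K=J_n$, $N=K+1$, $\alpha=\alpha_n$, and $\psi=(\psi_1,\dots,\psi_K)'$. Elements of $\mathcal H_K$ are identified with their coefficient vectors. The Euclidean norm is $|\cdot|$. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. For matrices, $\langle R_1,R_2\rangle=\operatorname{tr}R_1'R_2$, and $R_1\simeq R_2$ means $[1-o(1)]R_2\le R_1\le[1+o(1)]R_2$. The letters $c$ and $C$ denote positive constants.

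If $z$ is a standard normal vector and $a$ and $L\ne0$ are non-random, then

$$P(|a+Lz|^2\le t\|L\|_F^2)\le(et)^{1/2}. \tag{A.1}$$

Indeed, if $\|L\|_F=1$, then $E\exp(-\theta|a+Lz|^2)\le\det(I+2\theta L'L)^{-1/2}\le(1+2\theta)^{-1/2}$. Apply Markov's inequality with $\theta=1/(2t)$.

Define $\delta=g-g_K$, $\phi=(U+\delta(X),-\psi(X)')'$, $\xi=\psi(W)\phi'$, and

$$\hat M=n^{-1/2}\sum_{i=1}^n\xi_i=[\hat u,-\hat\Theta].$$

Columns are numbered $0,\dots,K$. Then $\hat\Theta=n^{1/2}\hat A$, and $\hat x\equiv\tilde g-g_K=\hat\Theta^{-1}\hat u$. The mean of $\hat M$ is

$$D=n^{1/2}[P_KA\delta,\,-A_K].$$

Its first column has length $o(K^{1/2})$, because $A\delta=(A-A_K)\delta$. By assumption 5(i), for each $\kappa>0$, $D$ is within $o(K^{1/2})$ in norm of a matrix of rank at most $\kappa K$. Its singular values $d_j$ therefore satisfy

$$\sum_j\min(1,d_j^2/K)=o(K). \tag{A.2}$$

For $K\times N$ matrices $R$, put $Q(R)=E\langle R,\xi\rangle^2$ and $\hat Q(R)=n^{-1}\sum_i\langle R,\xi_i\rangle^2$.

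**Lemma 1:** (i) $c_0\|R\|_F^2\le Q(R)\le C\|R\|_F^2$ for a constant $c_0>0$. (ii) $\sup_{R\ne0}|\hat Q(R)/Q(R)-1|=o_p(1)$. (iii) On an enlarged probability space, there are a scalar $\bar\epsilon=o_p(1)$ and a centered Gaussian matrix $G$ with $Var\langle R,G\rangle=Q(R)$ such that $M=D+G$ satisfies

$$\|(1+\bar\epsilon)\hat M-M\|=o_p(K^{-1/2}).$$

*Proof:* Write $\langle R,\xi\rangle=y_0(W)[U+\delta(X)]-y_1(X,W)$, where $\|y_0\|^2+\|y_1\|^2=\|R\|_F^2$. Assumptions 1 and 2 give

$$E[(1+U^2)\langle R,\xi\rangle^2]\le C\|R\|_F^2 .$$

Conditioning on $(X,W)$ gives $Q(R)\ge c\|y_0\|^2$. The triangle inequality gives $Q(R)^{1/2}\ge c\|y_1\|-C\|y_0\|$. These inequalities imply (i).

Next, $|\delta(x)|\le C\zeta_n$, so $\|\xi\|_F^2\le C\zeta_n^4(1+U^2)$. Hence

$$E[\|\xi\|_F^2\langle R,\xi\rangle^2]\le C\zeta_n^4\|R\|_F^2 . \tag{A.3}$$

The matrix of the quadratic form $\hat Q-Q$ has expected squared Frobenius norm at most $E\|\xi\|_F^4/n\le CK^2\zeta_n^4/n\to0$. This proves (ii).

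For (iii), let $\epsilon_i$ be independent random signs, independent of the data, with average $\bar\epsilon$. Put $\xi_i^\circ=\xi_i-E\xi+\epsilon_iE\xi$. These matrices are centered and have the covariance form $Q$. They satisfy (A.3), because $\|E\xi\|_F\le C$. Moreover,

$$(1+\bar\epsilon)\hat M=D+n^{-1/2}\sum_i\xi_i^\circ+\bar\epsilon(\hat M-D),$$

and the last term is $O_p(Kn^{-1/2})$.

Theorem 1 of Bonis (2020) concerns independent copies of a centered vector $\chi\in\mathbb R^d$ with identity covariance. It bounds the Wasserstein-2 distance between their normalized sum and $N(0,I)$ by $14d^{1/4}\|E(|\chi|^2\chi\chi')\|_F^{1/2}n^{-1/2}$. Apply it to the standardized $\xi_i^\circ$ with $d=KN$. By (i) and (A.3), there is a coupling whose error is $O_p(K\zeta_n^2n^{-1/2})$. This is $o_p(K^{-1/2})$ by assumption 5(ii). Q.E.D.

**Lemma 2:** Let $N\to\infty$. Let $F$ be a non-random $(N-1)\times N$ matrix, and let $G_0$ have independent $N(0,1)$ entries. Let $v$ be a unit null vector of $F+G_0$ with a random sign. Define $\eta>0$ and $\Sigma=(F'F+\eta)^{-1}$ by $\operatorname{tr}\Sigma=1$. Suppose that $\eta\ge cN$. Then, for non-random matrices $L\neq0$:

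(i) $Lv\to^dN(0,I_k)$ if $k$ is fixed and $L\Sigma L'\to I_k$.

(ii) $|Lv|^2\asymp_p\operatorname{tr}L\Sigma L'$, whatever the number of rows of $L$.

*Proof:* The first step is an exact formula for the density of $v$. Put $\Phi=F+G_0$. For a unit vector $y$, let $\Phi_y$ be the restriction of $\Phi$ to $y^\perp$. Let $m$ be the vector of signed maximal minors of $\Phi$. Then $m=\pm|m|v$ and $|m'y|=|\det\Phi_y|$.

A matrix of full rank is determined by its null vector $y$ and its restriction to $y^\perp$. In these coordinates, Lebesgue measure is proportional to $|\det\Phi_y|\,d\Phi_y\,dy$. To check this, rotate $y$ to the first coordinate vector. A displacement $dy$ then changes the first column by $-\Phi_y\,dy$.

The Gaussian density factors into terms for $\Phi y$ and $\Phi_y$. Therefore, if the distribution of $\Phi$ is weighted by $|m|^j$ $(j=0,1)$, the density of $v$ on the sphere is

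$$\pi_j(y)\propto e^{-|Fy|^2/2}E|m'y|^{j+1}.$$

Now $E|m'y|=E(|m||v'y|)\propto\int|\tilde y'y|\pi_1(\tilde y)d\tilde y$. Consequently, the density $\pi_0$ of $v$ is the first marginal of a density on two spheres that is proportional to

$$|y'\tilde y|\;\tilde y'E(mm')\tilde y\;e^{-|Fy|^2/2}e^{-|F\tilde y|^2/2}. \tag{A.4}$$

The second step compares (A.4) with a Gaussian distribution. Let $z$ be standard normal, $a=|\Sigma^{1/2}z|$, and $y=\Sigma^{1/2}z/a$. The density of $y$ is proportional to $t^{-N/2}$, where

$$t=(|Fy|^2+\eta)/N=|z|^2/(Na^2).$$

Use tildes for an independent copy. Put $h(t)=(te^{1-t})^{N/2}\le1$. Then (A.4) is the distribution of $(y,\tilde y)$ weighted by

$$\Lambda=h(t)h(\tilde t)\,\frac{N^{1/2}|z'\Sigma\tilde z|}{a\tilde a}\,\frac{\tilde z'R\tilde z}{\tilde a^2},$$

where $R\ge0$ is proportional to $\Sigma^{1/2}E(mm')\Sigma^{1/2}$ and $\operatorname{tr}R=1$.

We have $\|\Sigma\|\le C/N$ and $\operatorname{tr}\Sigma=1$. It follows that $a\to^p1$ and $1\le N\operatorname{tr}\Sigma^2\le C$. It also follows that at least $cN$ eigenvalues of $\Sigma$ exceed $1/(2N)$, so each moment of $1/a$ is eventually bounded. Hölder's inequality gives $E\Lambda^2\le C$.

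Put $R_0=N^{-1/2}I-N^{1/2}\Sigma$. This matrix has trace 0 and norm $O(N^{-1/2})$. Hence $N^{1/2}(t-1)=z'R_0z/a^2=O_p(1)$, and

$$h(t)=\exp[-(z'R_0z)^2/4]+o_p(1).$$

Given $\tilde z$, the variable $N^{1/2}z'\Sigma\tilde z$ is normal with variance $N|\Sigma\tilde z|^2$. These facts and (A.1) show that $1/\Lambda=O_p(1)$. Thus $E\Lambda\ge c$. The Cauchy-Schwarz inequality now gives $P(v\in\mathcal E)\le C\,P(y\in\mathcal E)^{1/2}$ for every measurable set $\mathcal E$. Part (ii) follows from this bound, Markov's inequality, and (A.1).

For (i), let $\Pi$ project onto the row space of $L\Sigma^{1/2}$. Replacing $z$ by $z_\perp=(I-\Pi)z$ changes $z'R_0z$ and $N^{1/2}z'\Sigma\tilde z$ by $O_p(N^{-1/2})$. Therefore $\Lambda=\Lambda_0+o_p(1)$, where

$$\Lambda_0=\exp[-(z_\perp'R_0z_\perp)^2/4]\,h(\tilde t)\,N^{1/2}|z_\perp'\Sigma\tilde z|\,\tilde z'R\tilde z .$$

Both weights have bounded second moments, so $E|\Lambda-\Lambda_0|\to0$. Also, $\Lambda_0$ is independent of $L\Sigma^{1/2}z$. For each bounded Lipschitz function $\chi$,

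$$E\chi(Lv)=E[\Lambda\chi(Ly)]/E\Lambda=E\chi(L\Sigma^{1/2}z)+o(1).$$

Q.E.D.

Lemma 2 holds for every sequence $(F,L)$ that meets its conditions. It therefore holds uniformly and may be applied conditionally when its conditions hold in probability.

By Lemma 1(i), we may write $G=G_1+c_0^{1/2}G_0$, where $G_1$ is centered Gaussian and $G_0$ is independent of $G_1$ with independent $N(0,1)$ entries. Put $M_1=D+G_1$ and

$$H(\lambda)=(M_1'M_1+\lambda)^{-1},\qquad H_*(\lambda)=(M_1M_1'+\lambda)^{-1}.$$

Denote their expectations by $\bar H$ and $\bar H_*$. Note that $\operatorname{tr}H=\operatorname{tr}H_*+1/\lambda$. Define the linear maps

$$\mathcal SR=E(GRG')=E[\psi(W)\psi(W)'\,\phi'R\phi],\qquad \mathcal S^*R=E(G'RG)=E[\phi\phi'\,\psi(W)'R\psi(W)].$$

Define $\mathcal S_1$ and $\mathcal S_1^*$ by using $G_1$ in place of $G$, so that $\mathcal SR=\mathcal S_1R+c_0(\operatorname{tr}R)I$. For $R\ge0$, Lemma 1(i) places $\mathcal SR$ and $\mathcal S^*R$ between $c_0(\operatorname{tr}R)I$ and $C(\operatorname{tr}R)I$.

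**Lemma 3:** Let $\lambda\asymp K$ be non-random. (i) $Var(\operatorname{tr}LHL')\le CK^{-1}(\operatorname{tr}L\bar HL')^2$ for all non-random $L$ and large $n$. (ii) The expectations satisfy

$$\bar H^{-1}\simeq\lambda(I+\mathcal S_1^*\bar H_*)+D'(I+\mathcal S_1\bar H)^{-1}D,$$

$$\bar H_*^{-1}\simeq\lambda(I+\mathcal S_1\bar H)+D(I+\mathcal S_1^*\bar H_*)^{-1}D'.$$

*Proof:* The gradient of $\ell'H\ell$ with respect to $M_1$ has Frobenius norm $2|M_1H\ell||H\ell|$. This is at most $\lambda^{-1/2}\ell'H\ell$, because $|M_1H\ell|^2+\lambda|H\ell|^2=\ell'H\ell$. The Gaussian Poincaré inequality gives (i) when $L$ has one row. Minkowski's inequality gives the general case.

For (ii), let $\tau=\lambda^{1/2}$ and

$$\mathcal D=\begin{pmatrix}0&D\\-D'&0\end{pmatrix},\qquad \mathcal G=\begin{pmatrix}0&G_1\\-G_1'&0\end{pmatrix},\qquad \mathcal R=(\tau+\mathcal D+\mathcal G)^{-1}.$$

Then $\|\mathcal R\|\le1/\tau$, and the diagonal blocks of $\mathcal R$ are $\tau H_*$ and $\tau H$. Write $\mathcal G=\sum_az_a\mathcal G_a$ with independent $N(0,1)$ variables $z_a$. Put $\Xi(R)=\sum_a\mathcal G_a'R\mathcal G_a$. Gaussian integration by parts gives $E(\mathcal G\mathcal R)=E[\Xi(\mathcal R)\mathcal R]$. Let $\Xi_0=\tau\operatorname{diag}(\mathcal S_1\bar H,\mathcal S_1^*\bar H_*)$ and $\mathcal N=\tau+\mathcal D+\Xi_0$. Then

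$$E\mathcal R-\mathcal N^{-1}=-\mathcal N^{-1}E\{[\Xi(\mathcal R)-\Xi_0]\mathcal R\}. \tag{A.5}$$

We show that

$$E\|\Xi(\mathcal R)-\Xi_0\|^2\le C. \tag{A.6}$$

The first diagonal block of the difference is $\tau\mathcal S_1(H-\bar H)$. For a unit vector $y$, we have $y'(\mathcal S_1H)y=\operatorname{tr}HR_y$, where $R_y=\mathcal S_1^*(yy')$ has bounded norm. The gradient of $\tau\operatorname{tr}HR_y$ is $-2\tau M_1HR_yH$, whose Frobenius norm is at most $\|R_y\|_F/\lambda\le CK^{-1/2}$. Gaussian concentration and a union bound over a $1/4$-net with at most $9^N$ points prove (A.6) for this block. The same argument applies to the second diagonal block.

Up to sign and transposition, the off-diagonal blocks are values of the linear map $R\mapsto E(G_1RG_1)$ at blocks of $\mathcal R$. For non-random $R$, this map equals $E(GRG)-c_0R'$. Because $\xi$ has rank one, unit vectors $y$ and $\tilde y$ satisfy

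$$|y'E(GRG)\tilde y|=|E[\langle R',\xi\rangle\langle y\tilde y',\xi\rangle]|\le C\|R\|_F .$$

Since $\|\mathcal R\|_F\le(2N)^{1/2}/\tau\le C$, (A.6) follows.

Now put $\Omega=(\lambda-\mathcal D^2)^{1/2}$. This matrix is block diagonal, and $|\Omega y|=|(\tau\pm\mathcal D)y|$ for all $y$. We have $\|\mathcal N^{-1}\|\le1/\tau$ and $\|\Xi_0\|\le C\tau$. Hence

$$\|\Omega\mathcal N^{-1}\|=\|I-\Xi_0\mathcal N^{-1}\|\le C,\qquad\|\mathcal R\Omega\|=\|I-\mathcal R\mathcal G\|\le1+\|\mathcal G\|/\tau .$$

A net argument gives $E\|\mathcal G\|^2\le CK$. By (A.5) and (A.6), $\|\Omega(E\mathcal R-\mathcal N^{-1})\Omega\|\le C$.

By partitioned inversion, the diagonal blocks of $\mathcal N^{-1}$ are $\tau$ times the inverses of the right-hand sides in (ii). Each is at least $c\tau$ times the corresponding block of $\Omega^{-2}$. The relative errors in (ii) are therefore $O(1/\tau)$. Q.E.D.

**Lemma 4:** Let $\lambda_n$ solve $c_0\operatorname{tr}\bar H(\lambda_n)=1$. Then $\lambda_n\asymp K$. Equations (3.1) have a positive, continuous solution that is unique up to scale. If it is normalized by $\int p_X^{-1}d\mu=1/c_0$, then

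$$\bar H(\lambda_n)^{-1}\simeq n\operatorname{diag}(\alpha\sigma^2,\;P_KB_nP_K). \tag{A.7}$$

*Proof:* The function $\operatorname{tr}\bar H(\lambda)$ decreases continuously from $\infty$ to 0, and $\lambda_n\le c_0N$. Fix $\varepsilon>0$ and let $t=\operatorname{tr}\bar H(\varepsilon K)$. Lemma 3(ii) and (A.2) give

$$t\ge[1-o(1)]\operatorname{tr}[\varepsilon K(1+Ct)+D'D]^{-1}=\frac{1-o(1)}{\varepsilon(1+Ct)},$$

where $C$ does not depend on $\varepsilon$. If $\varepsilon$ is small, this forces $t>1/c_0$ for large $n$. Hence $\lambda_n\ge\varepsilon K$.

From now on, $\bar H$ and $\bar H_*$ are evaluated at $\lambda_n$. Then $I+\mathcal S_1\bar H=\mathcal S\bar H$ and $I+\mathcal S_1^*\bar H_*\simeq\mathcal S^*\bar H_*$. With $\Gamma=(\lambda_n/K)\bar H_*$, Lemma 3(ii) becomes

$$\bar H^{-1}\simeq K\mathcal S^*\Gamma+D'(\mathcal S\bar H)^{-1}D,\qquad\Gamma^{-1}\simeq K\mathcal S\bar H+D(\mathcal S^*\Gamma)^{-1}D'. \tag{A.8}$$

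Let $\bar H_X$ be $\bar H$ without row and column 0. Define the measures

$$\nu_X(dx)=\psi(x)'\bar H_X\psi(x)dx,\qquad\nu_W(dw)=\psi(w)'\Gamma\psi(w)dw .$$

Their masses are bounded away from 0 and $\infty$, and the mass of $\nu_X$ tends to $1/c_0$. Put $p_{Wn}(w)=\int f_{XW}(x,w)\nu_X(dx)$ and $p_{Xn}(x)=\int f_{XW}(x,w)\nu_W(dw)$. Consider any subsequence along which both measures converge weakly. By assumption 1, $p_{Wn}$ and $p_{Xn}$ converge uniformly to positive, continuous functions $p_W$ and $p_X$.

Let $T(p)=\int p\psi\psi'$. The matrix $\bar H-\operatorname{diag}(0,\bar H_X)$ has rank at most 2 and norm $O(1/K)$. Therefore, $\|\mathcal S\bar H-T(p_{Wn})\|=O(1/K)$. The lower right block of $\mathcal S^*\Gamma$ is $T(p_{Xn})$. The corresponding block of $(\mathcal S^*\Gamma)^{-1}$ differs from $T(p_{Xn})^{-1}$ by a bounded matrix of rank at most one. By (A.2), omitting the terms containing $D$ from (A.8) changes $K\bar H$ and $K\Gamma$ by $o(K)$ in trace norm. Thus

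$$\|K\Gamma-T(p_W)^{-1}\|_1+\|K\bar H_X-T(p_X)^{-1}\|_1=o(K).$$

For continuous $p$ and $\chi$, split $P_K$ into $P_{\kappa K}$ and $P_K-P_{\kappa K}$, use assumption 4(i), and let $\kappa\uparrow1$. This gives

$$\|T(p\chi)-T(p)T(\chi)\|_1=\|P_Kp(I-P_K)\chi P_K\|_1=o(K).$$

In particular, $\|T(p_W)^{-1}-T(1/p_W)\|_1=o(K)$. By assumption 4(ii),

$$\int\chi\,d\nu_W=\operatorname{tr}T(\chi)\Gamma=K^{-1}\operatorname{tr}T(\chi/p_W)+o(1)\to\int(\chi/p_W)\,d\mu .$$

Hence $\nu_W\to p_W^{-1}\mu$, and likewise $\nu_X\to p_X^{-1}\mu$. The limits $p_X$ and $p_W$ therefore solve (3.1) with the stated normalization.

Let $(\tilde p_X,\tilde p_W)$ be another solution, and let $t=\max p_W/\tilde p_W$. The second equation in (3.1) gives $p_X\ge\tilde p_X/t$. The first equation, evaluated at the maximizer, forces equality $\mu$-almost everywhere. Then (3.1) gives $p_W=t\tilde p_W$ and $p_X=\tilde p_X/t$ everywhere. This proves uniqueness, so convergence holds along the whole sequence.

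It remains to prove (A.7). For a scalar $t$ and $h\in\mathcal H_K$, put $q=\alpha\sigma^2t^2+\langle h,B_nh\rangle$. The following estimates are uniform in $(t,h)$. The quadratic form of $n^{-1}K\mathcal S^*\Gamma$ at $(t,h)$ is

$$\alpha[\sigma_n^2t^2-2t\langle\beta_n,h\rangle+\langle h,p_{Xn}h\rangle],$$

where

$$\sigma_n^2=\int E\{[U+\delta(X)]^2\mid W=w\}f_W(w)\nu_W(dw),$$

$$\beta_n(x)=\int[E(U\mid X=x,W=w)+\delta(x)]f_{XW}(x,w)\nu_W(dw).$$

Assumption 2(iii) and $\|\delta\|\to0$ imply that $\sigma_n^2\to\sigma^2$ and that $\beta_n$ converges in $L_2$. By assumption 3, the contractions $\alpha(A^*A+\alpha)^{-1}$ converge strongly to 0. Hence $\alpha\langle\beta_n,B_n^{-1}\beta_n\rangle\to0$. The Cauchy-Schwarz inequality shows that $\alpha t\langle\beta_n,h\rangle=o(q)$.

Next, $n^{-1/2}D(t,h')'$ and $-Ah$ both differ from $-A_{K/2}h$ by $o(q^{1/2})$, by assumption 5(i). For $y\in\mathcal H_{K/2}$, assumption 4(i) gives $T(p_W)P_K(y/p_W)=y+o(\|y\|)$. Therefore $y'T(p_W)^{-1}y=[1+o(1)]\int y^2/p_W$. It follows that the quadratic form of $n^{-1}D'(\mathcal S\bar H)^{-1}D$ is $\int(Ah)^2/p_W+o(q)$. The two forms sum to $q+o(q)$, so (A.8) yields (A.7). Q.E.D.

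**Lemma 5:** Let $b(\ell)=\ell'(P_KB_nP_K)^{-1}\ell$, where the inverse is taken on $\mathcal H_K$. (i) $b(\ell)\asymp\langle\ell,(A^*A+\alpha)^{-1}\ell\rangle$ uniformly over $\mathcal H_K$. (ii) $b(\ell)=[1+o(1)]\langle\ell,B_n^{-1}\ell\rangle$ uniformly over $\mathcal H_{K/2}$.

*Proof:* The operators $B_n$, $A^*A+\alpha$, and $A_K^*A_K+\alpha$ are bounded by constant multiples of one another. The last commutes with $P_K$. This proves (i).

For (ii), put $h=B_n^{-1}\ell$ and $\|h\|_B^2=\langle h,B_nh\rangle=\langle\ell,B_n^{-1}\ell\rangle$. The projection of $h$ onto $\mathcal H_K$ in this norm has squared length $b(\ell)$. Since $\|A(I-P_K)\|^2=o(\alpha)$,

$$0\le\|h\|_B^2-b(\ell)\le\|(I-P_K)h\|_B^2\le C\alpha\|(I-P_K)h\|^2 .$$

Now $\alpha p_Xh=\ell-A^*p_W^{-1}Ah$ and $\|(I-P_{K/2})A^*\|=o(\alpha^{1/2})$. Therefore $\|(I-P_{K/2})p_Xh\|=o(\alpha^{-1/2}\|h\|_B)$. Write

$$h=p_X^{-1}P_{K/2}p_Xh+p_X^{-1}(I-P_{K/2})p_Xh .$$

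Assumption 4(i) and $\|h\|\le C\alpha^{-1/2}\|h\|_B$ give $\|(I-P_K)h\|=o(\alpha^{-1/2}\|h\|_B)$. Q.E.D.

Write $M=[u,-\Theta]$ and $x=\Theta^{-1}u$. Let $v=(v_0,v_X')'$ be a unit null vector of $M$ with a random sign, so that $x=v_X/v_0$. For a matrix $L$ with rows $\ell_j\in\mathcal H_K$, put $\omega(L)=\alpha\sum_j\langle\ell_j,(A^*A+\alpha)^{-1}\ell_j\rangle$.

**Lemma 6:** Let $L\ne0$ be non-random.

(i) If $L$ has $N$ columns, $k$ is fixed, and $c_0L\bar HL'\to I_k$, then $Lv\to^dN(0,I_k)$.

(ii) $|x|^2\asymp_pK$. If $L$ has $K$ columns, then $|Lx|^2\asymp_p\|L\Theta^{-1}\|_F^2\asymp_p\omega(L)$.

(iii) $\hat\Theta$ is invertible with probability approaching 1, and $\hat\Theta^{-1}=\Theta^{-1}(I+R_n)$ with $\|R_n\|=o_p(1)$. If $L$ has $K$ columns, then $|L(\hat x-x)|=o_p(|Lx|)$.

*Proof:* Let $\hat\lambda$ solve $c_0\operatorname{tr}H(\hat\lambda)=1$. Lemma 3(i) gives $c_0\operatorname{tr}H(\lambda_n)\to^p1$. Also,

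$$\frac{d}{d\lambda}\frac1{\operatorname{tr}H(\lambda)}=\frac{\operatorname{tr}H^2}{(\operatorname{tr}H)^2}\ge\frac1N . \tag{A.9}$$

Hence $\hat\lambda/\lambda_n\to^p1$. Condition on $G_1$ and apply Lemma 2 with $F=c_0^{-1/2}M_1$, $\eta=\hat\lambda/c_0$, and $\Sigma=c_0H(\hat\lambda)$. By Lemma 3(i), $\operatorname{tr}L\Sigma L'=[1+o_p(1)]c_0\operatorname{tr}L\bar HL'$. Under the conditions of (i), polarization gives $L\Sigma L'\to^pI_k$. This proves (i).

Lemma 2(ii), (A.7), and Lemma 5(i) give $v_0^2\asymp_p1/K$ and $|Lv_X|^2\asymp_p\omega(L)/K$. Therefore $|x|^2=v_0^{-2}-1\asymp_pK$ and $|Lx|^2\asymp_p\omega(L)$. Next, condition on $G_1$ and the last $K$ columns of $G_0$. Applying (A.1) to $Lx=L\Theta^{-1}u$ gives

$$\|L\Theta^{-1}\|_F=O_p(|Lx|). \tag{A.10}$$

For the reverse bound, first let $L$ have a single row $\ell'$. Put $y=(\Theta^{-1})'\ell$, and let the columns of $O$ be an orthonormal basis of $\ell^\perp$. Then $y$ is a null vector of the $(K-1)\times K$ matrix $c_0^{-1/2}O'\Theta'$. Given $(G_1,u)$, this matrix has the form required by Lemma 2, with $c_0F'F\le M_1M_1'$.

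By (A.9), $c_0\operatorname{tr}H_*(\lambda_n/2)>1$ with probability approaching 1. On this event, $\eta\ge\lambda_n/(2c_0)$. Lemma 2(ii) and $|u|^2=O_p(K)$ give

$$(\ell'x)^2/|y|^2=(y'u)^2/|y|^2=O_p(|u|^2/K)=O_p(1).$$

Thus $\omega(\ell')/|y|^2=O_p(1)$ for every sequence $\ell\ne0$, and hence uniformly in $\ell$. Given $\varepsilon>0$, choose $t>0$ so that $P[|\ell'\Theta^{-1}|^2<t\omega(\ell')]\le\varepsilon$ for all $\ell$ and large $n$. For general $L$, the rows for which this event occurs contribute at most $\varepsilon\omega(L)$ to $\omega(L)$ in expectation. By Markov's inequality, $\|L\Theta^{-1}\|_F^2\ge t\omega(L)/2$ with probability at least $1-2\varepsilon$. This completes (ii).

Finally, let $\Delta=(1+\bar\epsilon)\hat M-M$. By (A.10) with $L=I$, $\|\Theta^{-1}\|=O_p(K^{1/2})$. Lemma 1(iii) gives $\|\Delta\|\|\Theta^{-1}\|=o_p(1)$, which proves the statements about $\hat\Theta$. Because $M(1,x')'=0$,

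$$\hat x-x=(1+\bar\epsilon)^{-1}\hat\Theta^{-1}\Delta(1,x')' .$$

Hence $|L(\hat x-x)|=o_p(\|L\Theta^{-1}\|)$. Now apply (A.10). Q.E.D.

**Proof of Theorem 3.1:** Let $L_n$ have rows $\ell_{n1},\dots,\ell_{nk}$, and put

$$L=(K\sigma^2/c_0)^{1/2}\operatorname{diag}(1,V_n^{-1/2}L_n).$$

By (A.7) and Lemma 5(ii), $c_0L\bar HL'\to I_{k+1}$. Lemma 6(i) gives $Lv\to^d(Z_0,\dots,Z_k)'$. By the continuous mapping theorem,

$$\left(V_n^{-1/2}L_nx,\ |x|^2/K\right)\to^d\left((Z_1,\dots,Z_k)'/Z_0,\ \sigma^2/(c_0Z_0^2)\right).$$

Lemma 6(iii) gives invertibility of $\hat A$ and permits replacing $x$ by $\hat x$. To finish, note that $e_n=L_n\hat x$, $\|\tilde g-\hat x\|\le\|g\|$, and $1/c_0=\int p_X^{-1}d\mu$. Q.E.D.

**Proof of Corollary 3.1:** Put $\bar A=p_W^{-1/2}Ap_X^{-1/2}$ and $\bar\gamma_j=p_W^{1/2}\gamma_j$. Because $\bar A^*$ is one-to-one,

$$\langle\psi_i,B_n^{-1}\psi_j\rangle=\langle\bar\gamma_i,\bar A\bar A^*(\bar A\bar A^*+\alpha)^{-1}\bar\gamma_j\rangle\to\langle\bar\gamma_i,\bar\gamma_j\rangle .$$

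Thus $V_n/\alpha\to V$, and Theorem 3.1 applies. Q.E.D.

**Proof of Theorem 3.2:** Part (i) follows from Lemma 6(ii)-(iii) with $L=P_J$.

For (ii), let $\hat y_j'$ be row $j$ of $\hat\Theta^{-1}$. The residuals are $Y_i-\tilde g(X_i)=(1,\hat x')\phi_i$, so $\hat S_n(J)=\sum_{j\le J}\hat Q[\hat y_j(1,\hat x')]$. By Lemma 1, with probability approaching 1,

$$c\le\frac{\hat S_n(J)}{(1+|\hat x|^2)\|P_J\hat\Theta^{-1}\|_F^2}\le C\quad\text{for all }J\le K. \tag{A.11}$$

Part (ii) now follows from Lemma 6.

For (iii), put $\Pi_n(J)=(2/3)(\log n)\hat S_n(J)$. We have $\|\hat g_J-g_J\|^2\le\|P_J\hat\Theta^{-1}\|_F^2|\hat u|^2$ and $|\hat u|^2/|\hat x|^2=O_p(1)$. By (A.11), with probability approaching 1,

$$\|\hat g_J-g_J\|^2\le\Pi_n(J)/4\quad\text{for all }J\le K. \tag{A.12}$$

Suppose that $\hat J\le J$. Then (2.2) gives $\Pi_n(\hat J)+\|\hat g_J-\hat g_{\hat J}\|^2\le\Pi_n(J)$. Therefore,

$$\Pi_n(\hat J)+\|\hat g_{\hat J}-g\|^2\le2\Pi_n(J)+2\|\hat g_J-g\|^2 .$$

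Suppose instead that $\hat J>J$. Then (2.2) and (A.12) give

$$\Pi_n(\hat J)\le\Pi_n(J)+\sum_{J<j\le\hat J}\tilde b_j^2\le\Pi_n(J)+2\|g-g_J\|^2+\Pi_n(\hat J)/2 .$$

In this case, moreover, $\|\hat g_{\hat J}-g\|^2\le\|g-g_J\|^2+\Pi_n(\hat J)/4$. In both cases, (iii) follows from (i) and (ii). Q.E.D.

**Proof of Corollary 3.2:** Inversion reverses the order of positive operators, so the link condition gives

$$\omega_n(J)\asymp\sum_{j\le J}\min(1,\alpha j^{2r}).$$

Also, $\|A-A_K\|\ge\|A\psi_{K+1}\|\ge cK^{-r}$, so assumption 5(i) implies that $\alpha^{-1/(2r)}=o(K)$. By Theorem 3.2(i), $\|\hat g_J-g\|^2\asymp_p\omega_n(J)+J^{-2s}$. The minimum of the right-hand side over $J\le K$ is of order $\alpha^{2s/(2r+2s+1)}$. This proves the first statement.

Let $J_0$ be the integer part of $[n/(K^2\log n)]^{1/(2r+2s+1)}$. Then $J_0\to\infty$ by assumption 5(ii), and $J_0=o(\alpha^{-1/(2r)})$. Theorem 3.2(iii) gives

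$$\|\hat g_{\hat J}-g\|^2+\Pi_n(\hat J)=O_p(J_0^{-2s}).$$

Let the integers $t_n$ tend to infinity slowly enough that $t_nJ_0\le\alpha^{-1/(2r)}$. Theorem 3.2(ii) gives $\Pi_n(t_nJ_0)\asymp_pt_n^{2r+1}J_0^{-2s}$. Since $\Pi_n$ is non-decreasing, $P(\hat J\ge t_nJ_0)\to0$. This holds for every such sequence $t_n$, so $\hat J=O_p(J_0)$. The matching lower bound follows from $\|\hat g_{\hat J}-g\|\ge\|g-g_{\hat J}\|\ge c\hat J^{-s}$. Q.E.D.

## REFERENCES

Alt, J. and T. Krüger (2021). Inhomogeneous circular law for correlated matrices, *Journal of Functional Analysis*, 281, 109120.

Babii, A. and J.-P. Florens (2020). Is completeness necessary? Estimation in nonidentified linear models, working paper 1091, Toulouse School of Economics.

Blundell, R., X. Chen, and D. Kristensen (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves, *Econometrica*, 75, 1613-1669.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, *Probability Theory and Related Fields*, 178, 827-860.

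Chen, X. and T.M. Christensen (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression, *Quantitative Economics*, 9, 39-84.

Chen, X., T.M. Christensen, and S. Kankanala (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities, *Review of Economic Studies*, 92, 162-196.

Chen, X. and D. Pouzo (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals, *Econometrica*, 80, 277-321.

Chen, X. and D. Pouzo (2015). Sieve Wald and QLR inferences on semi/nonparametric conditional moment models, *Econometrica*, 83, 1013-1079.

Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics, *Econometric Theory*, 27, 497-521.

Choi, I. and P.C.B. Phillips (1992). Asymptotic and finite sample distribution theory for IV estimators and tests in partially identified structural equations, *Journal of Econometrics*, 51, 113-150.

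Cook, N., W. Hachem, J. Najim, and D. Renfrew (2022). Non-Hermitian random matrices with a variance profile (II): properties and examples, *Journal of Theoretical Probability*, 35, 2343-2382.

Darolles, S., Y. Fan, J.-P. Florens, and E. Renault (2011). Nonparametric instrumental regression, *Econometrica*, 79, 1541-1565.

Dubova, S., K. Yang, H.-T. Yau, and J. Yin (2024). Gaussian statistics for left and right eigenvectors of complex non-Hermitian matrices, arXiv:2403.19644.

Feinberg, J. (2002). On the universality of the probability distribution of the product $B^{-1}X$ of random matrices, arXiv:math/0204312.

Fortet, R. (1940). Résolution d'un système d'équations de M. Schrödinger, *Journal de Mathématiques Pures et Appliquées*, 19, 83-105.

Fyodorov, Y.V. (2025). Kac-Rice inspired approach to non-Hermitian random matrices, arXiv:2506.21058.

Girko, V.L. (1974). On the distribution of solutions of systems of linear equations with random coefficients, *Theory of Probability and Mathematical Statistics*, 2, 41.

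Girko, V.L. (1996). *Theory of Linear Algebraic Equations with Random Coefficients*. New York: Allerton.

Haagerup, U. and S. Thorbjørnsen (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, *Annals of Mathematics*, 162, 711-775.

Hall, P. and J.L. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables, *Annals of Statistics*, 33, 2904-2929.

Han, S., S. Lane, and S. Sokullu (2026). Weak identification in nonparametric instrumental variables models, arXiv:2612.39251.

Horowitz, J.L. (2014). Adaptive nonparametric instrumental variables estimation: empirical choice of the regularization parameter, *Journal of Econometrics*, 180, 158-173. Details cited here refer to cemmap working paper CWP30/13.

Johansson, K. (2001). Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices, *Communications in Mathematical Physics*, 215, 683-705.

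Newey, W.K. and J.L. Powell (2003). Instrumental variable estimation of nonparametric models, *Econometrica*, 71, 1565-1578.

Nguyen, H.H. and V.H. Vu (2018). Normal vector of a random hyperplane, *International Mathematics Research Notices*, 2018, 1754-1778.

Phillips, P.C.B. (1989). Partially identified econometric models, *Econometric Theory*, 5, 181-240.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices, *Annals of Mathematical Statistics*, 35, 876-879.

Staiger, D. and J.H. Stock (1997). Instrumental variables regression with weak instruments, *Econometrica*, 65, 557-586.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. Providence: American Mathematical Society.
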